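# Half a Nat per Shot or Exact Bayes: The Value of Mean-Field Bayesian Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian meta-learning is scalable because it replaces each task's posterior with a diagonal Gaussian. The prior and the network are learned across tasks, so one may hope that they compensate for this approximation. This work determines when they do, allowing networks of any size and architecture. For every sub-Gaussian distribution of regression tasks, there is a network whose mean-field posterior predicts as well as exact Bayesian inference, to any accuracy. This holds at the variational optimum, and also after one gradient step. For high-dimensional tasks, however, the prior of such a network must be badly wrong. If its zero-shot error is bounded, each training example improves the validation log-likelihood by at most half a nat, whereas exact inference gains $\frac12\log(1+\mathrm{SNR})$. For few-shot linear regression in dimension $D$, the two results meet. With zero-shot error $o(D)$, no network asymptotically improves on the plain linear model. Once that error may exceed $D$ by a growing factor, the gap to exact Bayes vanishes.

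## 1 Introduction

A learner with only a few examples must rely on prior knowledge, and meta-learning acquires this knowledge from related tasks. Model-agnostic meta-learning (MAML) stores it in an initialization (Finn, Abbeel, and Levine 2017), and implicit MAML stores it in the center of a regularizer (Rajeswaran et al. 2019). Bayesian variants learn a prior distribution, so that the adapted model can also report its uncertainty.

Exact posteriors are rarely tractable. Ravi and Beatson (2019) therefore take both the prior and the task-level posterior to be diagonal Gaussians, and choose the latter by variational inference (VI). Zhang et al. (2023) make the resulting bi-level problem scalable with implicit gradients. Their method, iBaML, aims at expressive priors and reliable uncertainty, and its guarantees bound the error in the gradient of the variational problem. They leave open how much of the original Bayesian problem survives the approximation. *Can a learned prior and network make mean-field adaptation as good as Bayes' rule, and at what price?*

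Earlier evidence points both ways. Deep mean-field networks can represent general predictive means and variances (Foong et al. 2020), and general marginal predictive distributions (Farquhar, Smith, and Gal 2020). Both papers note that this does not show that VI selects those distributions. Finn and Levine (2018) establish universality of MAML for point predictions.

On the negative side, VI ignores the data in wide fully connected networks with odd activations and standard priors (Coker et al. 2022). It can overestimate in-distribution variance and training error in linear models (Odgers et al. 2026; Harvey, Pleiss, and Hughes 2026), and it overprunes linear networks (Zhang and Randrianarisoa 2026). These results concern specified architectures, and do not exclude that meta-learning finds a better one.

The present paper optimizes over all networks and priors, and obtains three results.

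i) **Mean-field meta-learning is universal.** For every sub-Gaussian distribution of regression tasks, some network makes the distribution *selected by VI* approximate the exact posterior over functions (Theorem 1).

ii) **Reasonable priors gain at most half a nat per shot.** For high-dimensional tasks, this limit holds for every architecture whose prior has moderate zero-shot error. It also holds for every prior if the task-level problem is well conditioned and its surrogate validation loss is moderate (Theorem 2 and Corollary 1). The tasks may be linear or drawn from a deep network.

iii) **The transition is sharp.** For few-shot linear regression, the optimal value of the bi-level problem is determined on both sides of a threshold, located at zero-shot error of order $D$ (Theorem 3).

## 2 Preliminaries and problem statement

This section defines the exact and variational learners and the gap between them. Logarithms are natural, and $I$ denotes mutual information.

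### 2.1 Meta-learning setups

A task is a random function $f\sim\pi$ on $\mathbb R^D$, jointly measurable in its input and a standard Borel parameter. Given $f$, samples are independent, with
$$x\sim P_x,\qquad y=f(x)+\sigma\xi,\qquad \xi\sim\mathcal N(0,1),\quad \sigma>0 .$$
Each task supplies a training set $S$ of $N$ samples and a validation set $V$ of $N'$ samples. The meta-loss is the expected negative joint log-likelihood of the validation labels. This is the population version of the Bayesian objective from which Zhang et al. (2023) start.

**Exact adaptation.** Let $\ell_S(f):=\sum_{n=1}^N(y_n-f(x_n))^2/(2\sigma^2)$. The meta-loss is minimized by the posterior $\pi_S\propto e^{-\ell_S}\pi$. It induces the true conditional law $P_{V|S}$.

**Mean-field adaptation.** A *network* is any measurable map $(\theta,x)\mapsto F_\theta(x)$, with weights $\theta\in\mathbb R^d$ and $d$ arbitrary. A *model* is a network together with a diagonal Gaussian prior $p$. This includes learned feature extractors, hypernetworks, and priors obtained by transforming Gaussian noise. Adaptation returns a diagonal Gaussian $q_S$, ideally a minimizer of
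$$\mathcal F_S(q):=\mathbb E_{\theta\sim q}\,\ell_S(F_\theta)+\mathrm{KL}(q\|p).\tag{1}$$
Minimizers exist by lower semicontinuity and coercivity, and any measurable choice is allowed. Let $Q_{V|S}$ be the law of a validation set generated by $F_\theta$ with $\theta\sim q_S$.

### 2.2 Expressiveness issues in meta-learning

The meta-loss of a model exceeds that of exact adaptation by
$$\mathcal E:=\mathbb E\,\mathrm{KL}(P_{V|S}\|Q_{V|S}).\tag{2}$$
The bi-level problem is to minimize (2) over models, subject to $q_S$ minimizing (1). The best predictor that ignores $S$ has excess $I(S;V)$. Hence the model's *gain* from its training set is
$$\mathcal G:=I(S;V)-\mathcal E .$$

Two squared errors will govern what is achievable. For a fresh sample $(x,y)$ from the task, let
$$L_0:=\mathbb E\,\mathbb E_{\theta\sim p}(y-F_\theta(x))^2,\qquad L_N:=\mathbb E\,\mathbb E_{\theta\sim q_S}(y-F_\theta(x))^2 .$$
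The *zero-shot error* $L_0$ measures the prior. If $F_\theta$ has the correct law $\pi$ under $p$, then $L_0\le2\mathbb Ef(x)^2+\sigma^2$. Up to scaling and an additive constant, $L_N$ is the Jensen upper bound on the meta-loss that is often used for meta-training.

## 3 The value of mean-field Bayesian meta-learning

We first isolate a property shared by all diagonal Gaussians. We then give the upper and lower bounds on (2). Proofs are deferred to the Appendix.

### 3.1 Splitting a mean-field posterior

A draw from $q_S$ can be generated in two stages. The training set first produces a message, and a fixed sampler then turns the message into weights. The next lemma shows that the message can carry little information about both the training set and the sampled predictor.

**Lemma 1.** *Fix $h\in(0,1/4]$ and a diagonal Gaussian $p$. There are a Markov kernel $\Gamma$ from messages to weights and a message law $R$ with the following property. For every diagonal Gaussian $q$ there is a message law $Q$ such that $M\sim Q$ and $\theta\sim\Gamma(\cdot|M)$ give $\theta\sim q$.*

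*Let $\Gamma^*_q(\cdot|\theta)$ be the conditional law of $M$ in this pair. Take any random pair $(T,\tilde\theta)$, and given it draw $\tilde M\sim\Gamma_q^*(\cdot|\tilde\theta)$. With $\kappa:=\mathrm{KL}(q\|p)$ and $\tilde\kappa:=\mathrm{KL}(\mathrm{Law}(\tilde\theta)\|q)$,*
$$\mathrm{KL}(\mathrm{Law}(\tilde M)\|R)\le C_h(1+\kappa)(1+\tilde\kappa),\tag{3}$$
$$I(T;\tilde M)\le3h\,I(T;\tilde\theta)+C_h(\kappa+\tilde\kappa).\tag{4}$$
*The constant $C_h$ depends only on $h$.*

**Remark 1.** Neither bound involves the number of weights. This is why depth and overparameterization cannot evade the lower bound below.

**Remark 2.** Describing dependence through an intermediate message follows Wyner (1975) and the relaxation of Gastpar and Sula (2019). The obstruction we use is related to the gap-Hamming lower bound of Chakrabarti and Regev (2012): a short message cannot fix the inner product of two otherwise random high-dimensional vectors.

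### 3.2 Theoretical analysis

The upper bound needs only a tail condition.

**Assumption 1.** For some $B$, it holds that $\sup_x\mathbb E_\pi\exp(f(x)^2/B^2)\le2$.

The lower bound concerns a sequence of problems indexed by $D\to\infty$, with $B$ and $\sigma$ fixed. Write $\|\cdot\|$ for the norm of $L^2(P_x)$.

**Assumption 2.** The tasks satisfy $\mathbb E\|f\|^2=1$. There are integers $r\to\infty$ and $k$ with $k/r\to\infty$, and classes $\mathcal R$ of unit-norm functions, for which the following hold.

(a) *Few labels resemble white noise.* For $k$ samples from one task,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_{1:k}|x_{1:k})\,\big\|\,\mathcal N(0,(1+\sigma^2)I_k)\big)=o(k).$$

(b) *The validation set identifies the task.* Some estimator $\hat f=\hat f(V)\in\mathcal R$ has $\mathbb E\|\hat f-f\|^2\to0$.

(c) *Outputs at a random input are nearly Gaussian.* For each fixed $t\in\mathbb R$,
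$$\beta(t):=\sup_g\big|\mathbb E_xe^{itg(x)}-e^{-t^2\|g\|^2/2}\big|^{1/(2r)}\to0,$$
where $g$ ranges over sums $\sum_{j=1}^r(f_j-f_j')$ with $f_j,f_j'\in\mathcal R$.

Both assumptions concern the data alone and place no restriction on the model. Section 4 verifies them for linear and deep tasks.

Equip inputs with the distance $\|f(x)-f(x')\|_{L^2(\pi)}$. Let $\mathsf H(\eta)$ be the logarithm of the least number of balls of radius $\eta$ that cover $P_x$-probability at least $1-\eta$. It is finite because $L^2(\pi)$ is separable.

**Theorem 1 (Bayes-optimal mean-field adaptation).** *Let Assumption 1 hold, and fix $N\ge1$ and $\epsilon>0$. There are constants $\eta,C>0$, depending only on $N,\sigma,B,\epsilon$, and a model with*
$$d\le C(1+\mathsf H(\eta)),\qquad L_0\le C(1+\mathsf H(\eta)),$$
*such that for every validation size,*
$$\mathcal E\le\mathbb E\,\mathrm{KL}\big(\pi_S\,\big\|\,\mathrm{Law}_{\theta\sim q_S}(F_\theta)\big)\le\epsilon .$$
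*This holds when $q_S$ is any global minimizer of (1). It also holds when $q_S$ results from one gradient step of size one on (1), taken from the prior in the means and variances.*

Thus the variational and exact Bayesian problems have the same infimum. In the construction, VI writes a code for the training set into the weight means, and the network decodes it. This emulates the pooled encoder of a neural process (Garnelo et al. 2018). The decoder contains an exact posterior sampler, so the theorem concerns expressiveness and makes no claim about evaluation cost.

Rare large outputs supply the incentive to write the code, and they make $L_0$ large. The next result shows that a large $L_0$ cannot be avoided. Define
$$\Delta_\sigma:=\frac12\Big[\log(1+\sigma^{-2})-\frac1{1+\sigma^2}\Big]>0 .$$

**Theorem 2 (Half a nat per shot).** *Let Assumptions 1 and 2 hold. Take any networks and any rules $S\mapsto q_S$ with diagonal Gaussian values. Suppose that some diagonal Gaussians $p'$, independent of $S$, satisfy*
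$$N+\mathbb E\,\mathrm{KL}(q_S\|p')=o(r).\tag{5}$$
*Then*
$$\liminf\frac{\mathcal E}N\ge\Delta_\sigma,\qquad\limsup\frac{\mathcal G}N\le\frac1{2(1+\sigma^2)}<\frac12 .$$
*By comparison, exact adaptation gains $I(S;V)/N\to\frac12\log(1+\sigma^{-2})$.*

As labels become cleaner, their value to the exact learner grows without bound, while their value to the mean-field learner saturates. Condition (5) holds in two common situations.

**Corollary 1.** *Under Assumptions 1 and 2, the conclusions of Theorem 2 hold in either of the following cases.*

*i) Adaptation satisfies $\mathcal F_S(q_S)\le\mathcal F_S(p)$, and $NL_0=o(r)$.*

*ii) For some $\mu\in(0,1]$ with $NL_N/\mu=o(r)$, every $S$ and every diagonal Gaussian $q$ satisfy*
$$\mathcal F_S(q)-\mathcal F_S(q_S)\ge\mu\,\mathrm{KL}(q\|q_S).\tag{6}$$

Case i) covers global minimizers and every descent method started at the prior. Case ii) places no condition on the prior. Condition (6) is a global counterpart, measured in KL divergence, of the Hessian non-singularity that Zhang et al. (2023) assume. A nearly Bayes-optimal model must therefore have a large surrogate loss or a nearly degenerate task-level problem.

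## 4 Case studies

We now apply the analysis to two task distributions. In both, $x\sim\mathcal N(0,I_D)$.

### 4.1 Linear tasks

Let $f(x)=\langle w,x\rangle/|x|$ with $w\sim\mathcal N(0,I_D)$. This is Bayesian linear regression, the synthetic benchmark of Zhang et al. (2023), here with random normalized inputs. The *plain model* has $F_\theta(x)=\langle\theta,x\rangle/|x|$ and the correct prior $\mathcal N(0,I_D)$. Its zero-shot error is $2+\sigma^2$.

Let $\mathcal E^*(L)$ be the infimum of (2) over all models with $L_0\le L$, where $q_S$ minimizes (1).

**Theorem 3 (All or nothing).** *Fix $N$ and $\sigma$, and let $D\to\infty$ with $N'/D\to\infty$. Then*
$$\mathcal E^*(L)\longrightarrow\begin{cases}N\Delta_\sigma,&\text{if }L\ge2+\sigma^2\text{ and }L/D\to0,\\[2pt]0,&\text{if }L/D\to\infty.\end{cases}$$
*The plain model attains the first limit. If $N$ grows, then $\mathcal E^*(L)/N\to\Delta_\sigma$ still holds whenever $L\ge2+\sigma^2$ and $NL=o(D)$.*

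For example, at $\sigma=0.01$ exact adaptation gains about $4.6$ nats per shot. Every model below the threshold gains at most $0.5$. This includes every network, of any depth, that induces the correct prior over functions.

**Remark 3.** The limit applies to predictions made by sampling $q_S$. In the plain model, the derivative of the variational mean with respect to the prior mean equals the exact posterior covariance. This is the linear-response identity (Giordano, Broderick, and Jordan 2018). The implicit Jacobian used by iBaML thus contains the uncertainty that no choice of network below the threshold can supply.

### 4.2 Deep tasks

Fix a depth $J$, and define
$$a_0=x,\qquad a_l=\tanh(W_la_{l-1}/\sqrt D),\qquad f(x)=\langle w,a_J\rangle/\sqrt{v_DD}.$$
Here $W_l\in\mathbb R^{D\times D}$ and $w\in\mathbb R^D$ have independent standard normal entries, and $v_D:=\mathbb E|a_J|^2/D$.

**Corollary 2.** *If $N'$ grows sufficiently fast with $D$, these tasks satisfy Assumptions 1 and 2 for some $r\to\infty$. Hence, for fixed $N$, any models with bounded $L_0$ and $\mathcal F_S(q_S)\le\mathcal F_S(p)$ gain at most $N/(2(1+\sigma^2))+o(1)$ nats. Without the bound on $L_0$, the infimum of $\mathcal E$ is zero for every $D$.*

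The learner need not resemble the network that generates the tasks.

## 5 Conclusions

A learned network and prior can remove the entire error of mean-field adaptation. In high dimension they can do so only if the prior is a very poor description of the tasks. For few-shot linear regression the required zero-shot error has order $D$, and below that order added expressiveness has no asymptotic benefit. The lower bounds are asymptotic, and concern the joint likelihood of a validation set large enough to identify the task. Classification, small validation sets, and the window $L\asymp D$ remain open.

## Appendix

We repeatedly use the Donsker–Varadhan inequality and its consequence for an event $A$:
$$\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g,\qquad P(A)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(A))}.\tag{7}$$
Assumption 1 gives $\mathbb E_\pi f(x)^2\le B^2$. By Jensen's inequality,
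$$\frac{d\pi_S}{d\pi}\le e^{\mathbb E_\pi\ell_S}\le e^{b(S)},\qquad b(S):=\sigma^{-2}\sum_n(y_n^2+B^2).\tag{8}$$
The labels are sub-Gaussian, so $\mathbb E\,b(S)^2\le C_{B,\sigma}N^2$.

### A.1 Proof of Lemma 1

**Construction.** After a coordinatewise affine change, $p=\mathcal N(0,I)$. Consider a coordinate with $q_i=\mathcal N(a,v)$ and divergence $\kappa_i=\frac12(a^2+v-1-\log v)$. Call it *ordinary* if $|v-1|\le h/2$, and *special* otherwise. In these two cases, respectively,
$$a^2+(v-1)^2\le C\kappa_i,\qquad 1+a^2+v+|\log v|\le C_h\kappa_i.\tag{9}$$

Put $\bar v=\min(v,1)$, and draw
$$\tau\sim\begin{cases}(1-h)\,\delta_{1-h}+h\,\mathrm{Unif}[0,1/2],&\text{ordinary},\\ \mathrm{Unif}[\bar v/4,\bar v/2],&\text{special}.\end{cases}$$
Then draw $\alpha\sim\mathcal N(a,v-\tau)$, and set $M_i=(\alpha,\tau)$. The kernel $\Gamma$ draws $\theta_i\sim\mathcal N(\alpha,\tau)$. Coordinates are independent. Given any $\tau$, the weight $\theta_i$ has law $q_i$, so $\theta\sim q$ and $\tau$ is independent of $\theta_i$. Let $R$ be the message law for $q=p$.

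**Proof of (3).** Let $D_{1+t}(Q\|R)=t^{-1}\log\mathbb E_Q(dQ/dR)^t$ be the Rényi divergence. For $0<t\le1$ and $t|u-1|\le1/2$, Gaussian integration gives
$$\begin{aligned}D_{1+t}(\mathcal N(m,u)\|\mathcal N(0,1))&=\frac{(1+t)m^2}{2(1-t(u-1))}-\frac{\log u}2-\frac{\log(1-t(u-1))}{2t}\\&\le2m^2+\tfrac12(u-1-\log u)+\tfrac t2(u-1)^2 .\end{aligned}$$
Apply this to $\alpha$ given $\tau$, with $m^2=a^2/(1-\tau)$ and $u=(v-\tau)/(1-\tau)$. Take $1/t=16(1+\kappa)$.

For an ordinary coordinate, $|u-1|\le|v-1|/h\le1/2$, and $\tau$ has the same law under $Q_i$ and $R_i$. For a special coordinate, $u\in[v/2,2v]$ and $|u-1|\le2|v-1|\le8(1+\kappa)$. The density ratio of $\tau$ is then at most $2/(h\bar v)$.

In both cases (9) gives $D_{1+t}(Q_i\|R_i)\le C_h\kappa_i$. Rényi divergences add over coordinates. Applying (7) to $g=t\log(dQ/dR)$ and $\tilde Q=\mathrm{Law}(\tilde M)$ yields
$$\mathrm{KL}(\tilde Q\|R)\le(1+1/t)\,\mathrm{KL}(\tilde Q\|Q)+C_h\kappa .$$
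Data processing gives $\mathrm{KL}(\tilde Q\|Q)\le\tilde\kappa$, proving (3).

**Proof of (4).** The channel between two jointly Gaussian scalars with correlation $\rho$ contracts KL divergence from the Gaussian marginal by a factor $\rho^2$. This is the integrated form of the log-Sobolev inequality (Gross 1975).

Given $\tau$, the pair $(\theta_i,\alpha)$ has $\rho^2=1-\tau/v$. For an ordinary coordinate this is at most $2h$ when $\tau=1-h$. Averaging over $\tau$, the channel $\theta_i\mapsto M_i$ contracts by a factor $3h$.

For a special coordinate, put $z_i=(\tilde\theta_i-a)/\sqrt v$. The conditional law of $\tilde M_i$ given $\tilde\theta_i$ has divergence from $Q_i$ equal to
$$\tfrac12\mathbb E_\tau\big[\rho^2(z_i^2-1)+\log(v/\tau)\big]\le\tfrac12z_i^2+C_h\kappa_i.\tag{10}$$

By the chain rule,
$$I(T;\tilde M)\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde M_i|T,\tilde M_{<i})\,\|\,Q_i\big).$$
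Contraction and convexity bound each ordinary term by
$$3h\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde\theta_i|T,\tilde\theta_{<i})\,\|\,q_i\big).$$
These bounds sum to at most $3h(I(T;\tilde\theta)+\tilde\kappa)$. Convexity bounds each special term by the expectation of (10).

There are at most $C_h\kappa$ special coordinates. Summing over them, (7) with $g=\frac14\sum z_i^2$ gives $\mathbb E\sum z_i^2\le4\tilde\kappa+C_h\kappa$. This proves (4). ∎

### A.2 Proof of Theorem 1

The first inequality is data processing. For the second, fix $\delta\in(0,1/12)$. Constants in this proof depend only on $N,\sigma,B,\delta$.

**Step 1: an additive code for the training set.** Choose $Y$ with $\mathbb P(\max_n|y_n|>Y)\le\delta$, and put $Z=\exp(N(Y^2+B^2)/\sigma^2)$. By (8), every posterior based on $N$ labels in $[-Y,Y]$ has density at most $Z$ relative to $\pi$. Choose $\eta\le\delta/N$ so small that
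$$ZN\eta(2B+Y)/\sigma^2\le\delta .$$
Take the $e^{\mathsf H(\eta)}$ covering centers, and let $j(x)$ index the center nearest to $x$.

Set $d_0=\lceil16N\mathsf H(\eta)\rceil+1$. There are codewords $c_j\in\{\pm1\}^{d_0}$ whose sums over distinct multisets of size $N$ are at least $\sqrt{d_0}$ apart. Indeed, for random codewords each coordinate of such a difference is even, and is nonzero with probability at least $1/2$. Fewer than $d_0/4$ coordinates are nonzero with probability at most $e^{-d_0/8}$. A union bound over at most $e^{2N\mathsf H(\eta)}$ pairs proves the claim.

Set $d_1=\lceil N^2/\delta\rceil$. By averaging over random assignments, there is a map $\iota$ from centers to $\{1,\ldots,d_1\}$ such that two distinct centers occurring in $S$ collide with probability at most $\delta$.

Call $S$ *good* if there is no collision, all labels lie in $[-Y,Y]$, and each input is within $\eta$ of its center. Then $\mathbb P(S\text{ is bad})\le3\delta$. With $\mathbf e_i$ the standard basis vectors, define $s=(s_0,s_1)$ by
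$$s_0=\Lambda\sum_nc_{j(x_n)},\qquad s_1=\Lambda\sum_ny_n\,\mathbf e_{\iota(j(x_n))}.$$

Decode a vector $u=(u_0,u_1)\in\mathbb R^{d_0+d_1}$ as follows. Select the multiset of $N$ centers whose scaled code sum is nearest to $u_0$. If center $j$ occurs $n_j$ times, give each copy the label $[u_1]_{\iota(j)}/(\Lambda n_j)$, clipped to $[-Y,Y]$. Let $\rho_u$ be the exact posterior for this decoded dataset.

By Markov's inequality, a large constant $\Lambda$ ensures that
$$A_S:=\{u:\ |u_0-s_0|<\Lambda\sqrt{d_0}/2,\ \ |u_1-s_1|\le\Lambda\eta\}$$
has probability at least $1-\delta$ under $\mathcal N(s,I)$.

Suppose $S$ is good and $u\in A_S$. The decoded centers are then correct, and the label sum at each center has error at most $\eta$. Up to an additive constant, the true and decoded log-likelihoods differ by a function whose $L^1(\pi)$ norm is at most $N\eta(2B+Y)/\sigma^2$. The symmetrized KL divergence is the integral of this function against $\pi_S-\rho_u$. Both densities lie in $[0,Z]$, so
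$$\mathrm{KL}(\pi_S\|\rho_u)\le\delta.\tag{11}$$

**Step 2: the network.** The weights are $\theta=(u_0,u_1,\omega)$, with $\omega\in\mathbb R^{d_2}$, and the prior is standard normal. Let $\bar u_i$ be the projection of $u_i$ onto the centered ball of radius $\varrho\sqrt{d_i}$. The constant $\varrho$ and the even integer $d_2\ge4$ are chosen below. With $\Phi$ the normal distribution function, put
$$U=\textstyle\sum_i\Phi(\omega_i)\pmod 1 .$$
Under a product law, $U$ is exactly uniform if at least one $\omega_i$ has its prior law.

The network uses $U$ as a random seed. For uniform $U$, it outputs

- a draw from $\rho_u$, with probability $1-2\delta$;
- a draw from $\pi$, with probability $\delta$;
- the function $g_1(\cdot,u)\pm g_2(\cdot,u)$ with a fair sign, with probability $\delta$.

Choose $g_1,g_2$ so that
$$\mathbb E_UF_\theta(x)=\sigma^2\Lambda[\bar u_1]_{\iota(j(x))},\qquad\mathbb E_UF_\theta(x)^2=c-2\sigma^2\Lambda\langle\bar u_0,c_{j(x)}\rangle .$$
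This is possible with $c=Cd_0$. The first two branches contribute a second moment of at most $ZB^2$. The first equation therefore determines a function $g_1$ bounded by a constant. Since $|\langle\bar u_0,c_j\rangle|\le\varrho d_0$, the second equation determines a nonnegative $g_2^2$ once $C$ is large.

For uniform $U$ we obtain
$$\mathbb E_U\ell_S(F_\theta)=\bar\kappa-\langle\bar u,s\rangle,\qquad\bar\kappa:=\frac{Nc+\sum_ny_n^2}{2\sigma^2}.\tag{12}$$
Since $\mathbb E_p\bar u=0$, we have $\mathcal F_S(p)=\bar\kappa$ and $L_0=c+\mathbb Ey^2\le Cd_0$.

**Step 3: adaptation on good sets.** For good $S$, $|s_i|\le C\sqrt{d_i}$, with $C$ independent of $\varrho$. Put $\gamma_i=\mathbb E_p\langle u_i,\bar u_i\rangle/d_i$. By Gaussian concentration of the norm, the quantities
$$|s_i|\,\mathbb E_{\mathcal N(s,I)}|u_i-\bar u_i|,\qquad p(u_i\ne\bar u_i),\qquad(1-\gamma_i)|s_i|$$
tend to zero as $\varrho\to\infty$, uniformly in $d_i\ge1$. Fix $\varrho$ so that each is at most $\delta^2/4$.

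Let $p_s(du)\propto e^{\langle\bar u,s\rangle}p(du)$. We have
$$e^{\langle\bar u_i,s_i\rangle}\le e^{\langle u_i,s_i\rangle}+\mathbf 1\{u_i\ne\bar u_i\}.$$
The normalizer of block $i$ is thus at most $e^{|s_i|^2/2}(1+\delta^2/4)$. It follows that
$$\mathrm{KL}(\mathcal N(s,I)\|p_s)\le\delta^2.\tag{13}$$

Let $q_u\otimes q_\omega$ minimize (1). Its divergence from $p$ is at most $\bar\kappa\le Cd_0$. At least half of the coordinates of $\omega$ therefore have divergence at most $2\bar\kappa/d_2$. Take $d_2=C'd_0$ with $C'$ large. For each such coordinate, the density of $\Phi(\omega_i)$ is within $1/2$ of the constant $1$ in $L^2[0,1]$. This uses the fact that a Gaussian with small KL divergence from $\mathcal N(0,1)$ has small $\chi^2$ divergence from it.

Young's convolution inequality on the circle now puts the density of $U$ within $2^{-d_2/2}$ of $1$, uniformly. The loss is nonnegative and (12) is at most $Cd_0$. After enlarging $C'$, the density error is at most $\delta$, and the resulting error in the expected loss is at most $\delta^2$.

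Compare the minimizer with $\mathcal N(s,I)\otimes\mathcal N(0,I)$. Equations (12) and (13) give $\mathrm{KL}(q_u\|p_s)\le2\delta^2$. By Pinsker's inequality, $q_u$ is within $2\delta$ of $\mathcal N(s,I)$ in total variation. Hence
$$q_u(A_S)\ge1-3\delta,\quad\text{and the density of }U\text{ is at least }1-\delta.\tag{14}$$

Now consider one gradient step. At $p$, the gradient of the KL term vanishes. Derivatives in the parameters of $\omega$ vanish because changing one coordinate leaves $U$ uniform. Derivatives in the variances of $u$ vanish because $\bar u$ is odd. By rotational symmetry, the gradient in the mean of $u_i$ is $-\gamma_is_i$. The step returns
$$\mathcal N((\gamma_0s_0,\gamma_1s_1),I)\otimes\mathcal N(0,I),$$
which also satisfies (14).

In either case, the law of $F_\theta$ dominates $(1-\delta)(1-2\delta)\int_{A_S}\rho_u\,q_u(du)$. Convexity and (11) yield
$$\mathrm{KL}(\pi_S\|\mathrm{Law}(F_\theta))\le\delta-\log(1-6\delta)\le13\delta .$$

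**Step 4: bad sets.** Let $\underline p$ be the essential infimum of the density of $U$. The law of $F_\theta$ dominates $\delta\underline p\,\pi$. By (8),
$$\mathrm{KL}(\pi_S\|\mathrm{Law}(F_\theta))\le b(S)+\log(1/\delta)+\log(1/\underline p).$$
For the one-step rule, $\underline p=1$.

For a minimizer, at least two coordinates of $\omega$ have divergence at most $\kappa':=2\bar\kappa/d_2$. Their means are at most $\sqrt{2\kappa'}$ in modulus, and their variances lie in $[e^{-2\kappa'-1},4\kappa'+2]$. On $[1/8,7/8]$, the two densities of $\Phi(\omega_i)$ are therefore at least $\exp(-C_0e^{3\kappa'})$, with $C_0$ absolute.

Two arcs of length $3/4$ overlap in measure at least $1/2$. Convolving gives $\log(1/\underline p)\le C_1e^{6\bar\kappa/d_2}$, with $C_1$ absolute. The labels are sub-Gaussian, so enlarging $C'$ ensures $\mathbb Ee^{12\bar\kappa/d_2}\le2$.

By Cauchy–Schwarz, the expected divergence over all $S$ is at most
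$$13\delta+3\delta\log(1/\delta)+\sqrt{3\delta}\,\big((\mathbb E\,b(S)^2)^{1/2}+\sqrt2\,C_1\big).$$
This is below $\epsilon$ for small $\delta$. Finally, $d=d_0+d_1+d_2\le C(1+\mathsf H(\eta))$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

It suffices to consider subsequences on which $\mathcal E\le N\Delta_\sigma$. Fix $h,\delta\in(0,1/4]$. Here $C$ depends only on $B$ and $\sigma$, and $o(\cdot)$ refers to $D\to\infty$ with $h,\delta$ fixed.

**Step 1: reduction to a message.** Put
$$\kappa_S=\mathrm{KL}(q_S\|p'),\qquad\mathcal E_S=\mathrm{KL}(P_{V|S}\|Q_{V|S}),\qquad K=1+\mathbb E\kappa_S .$$
Choose $\lambda\to\infty$ with $\lambda^2K=o(r)$. The event $G=\{\kappa_S\le\lambda K,\ \mathcal E_S\le\lambda N\}$ has probability tending to one.

Apply Lemma 1 with reference $p'$ and $q=q_S$. Given $S$, the model then defines a Markov chain $M\to\theta\to V$ whose two kernels do not depend on $S$.

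Construct a second probability space as follows. Draw $f,S,V$ from the true process, along with an additional set $T$ of $k$ samples from $f$. On $G$, draw $(\theta,M)$ from the model's conditional law given $(S,V)$. Off $G$, set $M=\bot$. All information quantities below refer to this space.

For $S\in G$, the conditional law of $(V,\theta,M)$ has divergence exactly $\mathcal E_S$ from the model's law. In particular, $\mathrm{KL}(\mathrm{Law}(\theta|S)\|q_S)\le\mathcal E_S$. Given all other variables, $M$ has law $\Gamma^*_{q_S}(\cdot|\theta)$. We claim that
$$I(S;V|M)\le\mathcal E+o(N),\qquad I(S;M)=o(Nr),\qquad I(T;S,M)\le Chk+o(k).\tag{15}$$

For the first claim, use that $I(S;V|M)$ is at most the expected divergence of $\mathrm{Law}(V|S,M)$ from any kernel depending only on $M$. On $G$, choose the model's kernel. By the chain rule, this part contributes at most $\mathcal E$. Off $G$, choose the true marginal of $V$. By (8), this part contributes at most $\mathbb E[\mathbf 1_{G^c}b(S)]=o(N)$.

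For the second claim, compare $\mathrm{Law}(M|S)$ with $\frac12(R+\delta_\bot)$. Inequality (3) gives
$$I(S;M)\le\log2+C_h(1+\lambda K)(1+\lambda N)=o(Nr).$$

For the third claim, $T$ is conditionally independent of everything else given $f$. Thus (4) gives
$$I(T;S,M)\le I(f;S)+3h\,I(f;T)+C_h(K+\mathcal E).$$
By (8), $I(f;S)\le CN$ and $I(f;T)\le Ck$. This proves (15).

Let $W_n$ consist of $M$ and the first $n-1$ training samples. The input $x_n$ is independent of those samples. The chain rule and (15) give
$$\sum_nI(x_n,y_n;\hat f|W_n)\le\mathcal E+o(N),\qquad\sum_nI(x_n;W_n)=o(Nr).\tag{16}$$
In the next two steps, write $W=W_n$. The estimates are uniform in $n$.

**Step 2: the message leaves the task spread out.** Put $r'=\lceil\sqrt{rk}\rceil$. The operator $\mathbb E[\hat f\otimes\hat f|W]$ on $L^2(P_x)$ has trace one. Let $\Pi$ project onto its leading $r'$ eigenfunctions. All remaining eigenvalues are at most $1/r'$.

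Write $T=(\mathbf X,\mathbf Y)$. Let $\mathsf P$ project $\mathbb R^k$ onto the span of these eigenfunctions evaluated at $\mathbf X$, and put $\mathbf g=(\Pi f)(\mathbf X)$. Since $\mathbf X$ is independent of $(f,W)$,
$$\mathbb E|\mathsf P\mathbf Y|^2\ge\mathbb E\big[2\langle\mathbf Y,\mathbf g\rangle-|\mathbf g|^2\big]=k\,\mathbb E\|\Pi f\|^2 .$$
Next apply (7) conditionally on $(\mathbf X,W)$, with reference $\mathcal N(0,(1+\sigma^2)I_k)$. Assumption 2(a) gives
$$\frac{\mathbb E|\mathsf P\mathbf Y|^2}{4(1+\sigma^2)}\le I(T;W)+o(k)+\frac{r'}2\log2 .$$
Together with (15) and Assumption 2(b), this yields
$$\mathbb E\|\Pi\hat f\|^2\le Ch+o(1).\tag{17}$$

**Step 3: spread-out functions remain uncertain at a training input.** Let $\nu_W$ be the conditional law of $\hat f$, restricted without normalization to $\{\|\Pi\hat f\|^2\le\delta\}$. For fixed $t$, define
$$\psi_{W,t}(x)=\int e^{itg(x)}\nu_W(dg).$$

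Fix $W$. Let $\mathsf X$ be the centered Gaussian process on $L^2(P_x)$ with covariance $\langle g,g'\rangle$, and put $\tilde\psi=\int e^{it\mathsf X(g)}\nu_W(dg)$. Expand $|\psi_{W,t}|^{2r}$ and $|\tilde\psi|^{2r}$ as $2r$-fold integrals. Assumption 2(c) shows that
$$\|\psi_{W,t}\|_{L^{2r}(P_x)}\le\|\tilde\psi\|_{L^{2r}}+\beta(t).$$

Condition on the restriction of $\mathsf X$ to the range of $\Pi$. Under $\nu_W$ we have $\|(I-\Pi)g\|^2\ge1-\delta$, so the conditional mean of $\tilde\psi$ has modulus at most $e^{-t^2(1-\delta)/2}$. Shifting the remaining Gaussian coordinates by a vector $v$ changes $\tilde\psi$ by at most
$$|t|\int|\langle g,v\rangle|\,\nu_W(dg)\le|t|\,\|v\|/\sqrt{r'} .$$
Gaussian concentration, applied to the real and imaginary parts, therefore gives
$$\|\psi_{W,t}\|_{L^{2r}(P_x)}\le m_t:=e^{-t^2(1-\delta)/2}+C|t|\sqrt{r/r'}+\beta(t).$$
The last two terms tend to zero.

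If $x$ is independent of $W$, Markov's inequality bounds the probability of $|\psi_{W,t}(x)|>(1+\delta)m_t$ by $(1+\delta)^{-2r}$. By (7), its probability for the actual pair $(x_n,W_n)$ is at most
$$\frac{I(x_n;W_n)+\log2}{2r\log(1+\delta)} .$$
The average over $n$ tends to zero by (16). Since $|\psi_{W,t}|\le1$,
$$\frac1N\sum_n\mathbb E|\psi_{W_n,t}(x_n)|\le(1+\delta)e^{-t^2(1-\delta)/2}+o(1).\tag{18}$$

**Step 4: the loss per shot.** Define the test function
$$\phi_n=\delta+\mathbf 1\{\|\Pi\hat f\|^2\le\delta\}\exp\Big(-\frac{(\hat f(x_n)-y_n/(1+\sigma^2))^2}{2\sigma^2}\Big).$$
Let $\mathbb E^\otimes$ denote expectation when $\hat f$ is redrawn from its conditional law given $W_n$, independently of $(x_n,y_n)$. By (7),
$$I(x_n,y_n;\hat f|W_n)\ge\mathbb E\log\phi_n-\log\mathbb E^\otimes\phi_n.\tag{19}$$

The input $x_n$ is independent of $(f,V)$. By Assumption 2(b), the square in $\phi_n$ has expectation $\sigma^2/(1+\sigma^2)+o(1)$. Using (17),
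$$\mathbb E\log\phi_n\ge-\frac1{2(1+\sigma^2)}-\frac{Ch}\delta\log\frac1\delta-o(1).$$

For $t\sim\mathcal N(0,\sigma^{-2})$, we have $e^{-z^2/(2\sigma^2)}=\mathbb E_te^{itz}$. Therefore
$$\mathbb E^\otimes\phi_n\le\delta+\mathbb E_t\mathbb E|\psi_{W_n,t}(x_n)| .$$
By (18) and bounded convergence,
$$\frac1N\sum_n\mathbb E^\otimes\phi_n\le\delta+(1+\delta)\Big(1+\frac{1-\delta}{\sigma^2}\Big)^{-1/2}+o(1).$$

Average (19) over $n$, and apply Jensen's inequality and (16). Let $D\to\infty$, then $h\to0$, and finally $\delta\to0$. This gives $\liminf\mathcal E/N\ge\Delta_\sigma$.

**Step 5: the gain.** With $\mathrm h$ denoting differential entropy,
$$I(S;V)=\mathrm h(y_{1:N}|x_{1:N})-\mathrm h(y_{1:N}|x_{1:N},V).$$
The first term is at most $\frac N2\log(2\pi e(1+\sigma^2))$. By exchangeability, entropy per sample is nonincreasing in the sample size. Since $N\le k$ eventually, Assumption 2(a) shows that this bound is attained up to $o(N)$.

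The second term is at least $\frac N2\log(2\pi e\sigma^2)$. Assumption 2(b) and the Gaussian maximum-entropy bound show that this too is attained up to $o(N)$. Hence $I(S;V)/N\to\frac12\log(1+\sigma^{-2})$, and the bound on $\mathcal G$ follows. ∎

**Proof of Corollary 1.** Since $L_0,L_N\ge\sigma^2$, both cases imply $N=o(r)$. In case i), nonnegativity of $\ell_S$ gives
$$\mathbb E\,\mathrm{KL}(q_S\|p)\le\mathbb E\mathcal F_S(p)=NL_0/(2\sigma^2).$$

In case ii), let $S'$ come from an independent task. Apply (6) to $(S',q_S)$ and to $(S,q_{S'})$, and add. The divergences from $p$ cancel, leaving
$$\mu\,\mathrm{KL}(q_S\|q_{S'})\le\mathbb E_{q_S}\ell_{S'}(F_\theta)+\mathbb E_{q_{S'}}\ell_S(F_\theta).$$
Labels of two independent tasks at a common input differ by at most $2(1+\sigma^2)$ in mean square. The right side thus has expectation at most $2N(L_N+2+2\sigma^2)/\sigma^2$. Some fixed value of $S'$ does no worse than this average, and $p'=q_{S'}$ satisfies (5). ∎

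### A.4 Proof of Theorem 3

**The assumptions.** Each $f(x)$ is standard normal, so Assumption 1 holds with $B=2$. For any positive semidefinite matrix $\mathbf G$, diagonalization gives
$$\mathrm{KL}\big(\mathcal N(0,\mathbf G+\sigma^2I)\,\|\,\mathcal N(0,(1+\sigma^2)I)\big)\le C_\sigma\|\mathbf G-I\|_F^2.\tag{20}$$
The Gram matrix of $k$ normalized inputs has $\mathbb E\|\mathbf G-I\|_F^2\le k^2/D$. Assumption 2(a) therefore holds for every $k=o(D)$.

Take $\mathcal R=\{\langle v,\cdot\rangle:|v|=1\}$. Then (c) holds with $\beta=0$. The validation average of $yx$ has conditional mean $w\,\mathbb E|x|/D$, whose norm tends to one. Its mean squared fluctuation is at most $(1+\sigma^2)D/N'$. Its direction thus estimates $w/|w|$ consistently. Moreover, $f$ is within $o(1)$ of $\langle w/|w|,\cdot\rangle$ in mean square, which proves (b).

Assumption 2 consequently holds for every $r\to\infty$ with $r=o(D)$.

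**Below the threshold.** If $NL=o(D)$, choose $r$ with $NL=o(r)$ and $r=o(D)$. Corollary 1 gives $\liminf\mathcal E^*(L)/N\ge\Delta_\sigma$.

For the matching bound, let $X$ have the normalized training inputs as rows. Put $A=I+X^\top X/\sigma^2$ and $\alpha_i=A_{ii}-1\ge0$. The exact posterior of $w$ has covariance $A^{-1}$. In the plain model, the minimizer of (1) has the exact mean and variances $1/A_{ii}$. Therefore
$$\begin{aligned}2\,\mathrm{KL}(\pi_S\|q_S)&=\sum_iA_{ii}(A^{-1})_{ii}-D+\log\det A-\sum_i\log A_{ii}\\&\le\sum_{n=1}^N\chi(\lambda_n/\sigma^2)+\frac12\sum_i\alpha_i^2 .\end{aligned}$$
Here $\chi(s)=\log(1+s)-s/(1+s)$, the $\lambda_n$ are the eigenvalues of $XX^\top$, and we used $(A^{-1})_{ii}\le1$.

The function $\chi$ is Lipschitz on $[0,\infty)$, and $\chi(\sigma^{-2})=2\Delta_\sigma$. Also,
$$\mathbb E\sum_n|\lambda_n-1|\le N\sqrt{N/D},\qquad\mathbb E\sum_i\alpha_i^2\le\frac{3N^2}{D\sigma^4}.$$
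By data processing, the plain model has $\mathcal E\le N\Delta_\sigma+o(N)$.

**Above the threshold.** The distance between two inputs is the Euclidean distance between their normalizations, so $\mathsf H(\eta)\le D\log(3/\eta)$. For fixed $N$ and any $\epsilon>0$, Theorem 1 supplies a model with $L_0\le C_\epsilon D$ and $\mathcal E\le\epsilon$. It is eventually admissible when $L/D\to\infty$. ∎

### A.5 Proof of Corollary 2

Given the hidden weights, $f$ is a centered Gaussian process with kernel
$$\hat K(x,x')=\frac{\langle a_J(x),a_J(x')\rangle}{v_DD}.$$
Apply the law of large numbers one layer at a time, using that $\tanh$ is bounded and odd. It shows that $v_D$ has a positive limit. It also shows that $\hat K(x,x)\to1$ and $\hat K(x,x')\to0$ in probability for independent inputs.

The kernel is uniformly bounded, so these limits hold in mean square, and Assumption 1 holds. Convexity of KL and (20) give Assumption 2(a) when $k\to\infty$ slowly enough. The conditional mean and variance of $\|f\|^2$ are $\mathbb E_x\hat K(x,x)$ and $2\mathbb E_{x,x'}\hat K(x,x')^2$. Hence $\|f\|^2\to1$ in mean square.

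Let $\Omega=\prod_l\max(1,\|W_l\|_{\rm op}/\sqrt D)$. Its moments are bounded uniformly in $D$, and $|\nabla f|\le\Omega|w|/\sqrt{v_DD}$. Let $z_l$ be the preactivation of layer $l$, let $Z_l$ be its input Jacobian, and put $b_l=\partial f/\partial a_l$. Then
$$\nabla^2f=\sum_{l=1}^JZ_l^\top\,\mathrm{diag}\big(b_l\odot\tanh''(z_l)\big)\,Z_l,\qquad\|Z_l\|_{\rm op}\le\Omega .$$
Given $x$ and the hidden weights, each entry of $b_l$ is a centered Gaussian with variance at most $\Omega^2/(v_DD)$. Summing fourth moments over the entries gives $\mathbb E\|\nabla^2f\|_{\rm op}^4=O(1/D)$. Also, $\mathbb E|\nabla f|^4=O(1)$.

For a function $g$, write
$$k_1(g)=(\mathbb E_x|\nabla g|^4)^{1/4},\qquad k_2(g)=(\mathbb E_x\|\nabla^2g\|_{\rm op}^4)^{1/4}.$$
Let $\mathcal R$ consist of the odd, unit-norm $C^2$ functions with $k_1\le D^{1/16}$ and $k_2\le D^{-1/8}$. It contains $f/\|f\|$ with probability tending to one.

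For fixed $D$, every $L^2(P_x)$ coefficient of $f$ is a limit of validation averages. Martingale convergence then gives $\mathbb E[f|V]\to f$ in mean square as $N'\to\infty$. A nearly closest element of $\mathcal R$ to this posterior mean satisfies (b) when $N'$ grows fast enough.

Finally, use the second-order Poincaré inequality (Chatterjee 2009, Theorem 2.2). For a centered $C^2$ function $g$ of a standard Gaussian vector, with finite fourth moment, it states that
$$d_{\rm TV}\big(\mathrm{Law}(g(x)),\mathcal N(0,\|g\|^2)\big)\le2\sqrt5\,k_1(g)k_2(g)/\|g\|^2 .$$
The sums in (c) are centered, have finite fourth moments because $k_1(g)<\infty$, and satisfy $k_1(g)k_2(g)\le4r^2D^{-1/16}$. The difference of characteristic functions is at most twice this distance, and is also at most $t^2\|g\|^2$. It is therefore at most $C|t|rD^{-1/32}$, which proves (c) for $r=o(\log D)$.

Choose $r\to\infty$ with $r=o(\min(k,\log D))$. Corollary 1 and Theorem 1 give the remaining assertions. ∎
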